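\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}

\title{A one-estimate convergence proof for\\ iterative perturbation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iterative perturbation theory (IPT) computes the eigenvectors of a matrix $D+\Delta$, where $D$ is diagonal with distinct entries, by iterating a quadratic map from the identity $I$. Let $G$ be the matrix of inverse gaps of $D$. Kenmoe, Kriemann, Smerlak and Zadorin proved that, if $\|G\|\|\Delta\|<3-2\sqrt2$ in the spectral norm, the iteration converges to an asymptotically stable fixed point of full rank, the only fixed point within distance $\sqrt2$ of $I$. We derive all of this from a one-line estimate and the maximum principle for polynomials. No Lipschitz bound, homotopy or Jordan form is needed. With a finer estimate, the same argument gives the best possible constants: $\sqrt2/3$ for the statement above, and $1/2$ if uniqueness is required only within distance $1$ of $I$.
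\end{abstract}

\section{Introduction}

How much must one know about a perturbative iteration to be sure that it converges, and that its limit is a complete set of eigenvectors? Kenmoe, Kriemann, Smerlak and Zadorin \cite{KKSZ} diagonalize a matrix $M=D+\Delta$, where $D$ is diagonal with distinct entries, by iterating a quadratic map $F$ from the identity. They call this method iterative perturbation theory (IPT). Their main theorem assumes $\|G\|\|\Delta\|<3-2\sqrt2$, where $G$ collects the inverse gaps of $D$. It states that the iterates converge to an asymptotically stable fixed point, unique in the ball of radius $\sqrt2$ about $I$ \cite[Theorem~4.1]{KKSZ}. Its companion adds that the limit has full rank, so that no eigenvector is missed \cite[Theorem~4.2]{KKSZ}. In this note we obtain both theorems from a single fact: on that ball, $\|F(Z)-I\|<1$.

Iterations of this kind are customarily analyzed by contraction, as in Stewart's work on invariant subspaces \cite{Stewart}. One estimate shows that a ball is invariant, a second bounds the Lipschitz constant on it, and the radius is chosen to satisfy both. This is how convergence is proved in \cite{KKSZ} and in its precursor \cite{KSZ}. The rank of the limit is then treated in \cite{KKSZ} by a separate and much longer argument, which excludes multiple eigenspaces, deforms Jordan forms, and follows the eigenvectors along a homotopy from $D$ to $M$.

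The shortest earlier route to convergence and full rank that we know is the method of similar operators, as presented by Baskakov, Krishtal and Uskova \cite[Theorem~3.1]{BKU}. After a change of variable their iteration becomes IPT, and their hypothesis reads $\|G\|\|\Delta\|<1/4$. They too prove an invariance estimate and a Lipschitz estimate. We take two things from their treatment: a convenient form of the quadratic term, and the idea of deducing invertibility from $\|Z-I\|<1$.

The argument given here makes the Lipschitz estimate unnecessary. Replace $\Delta$ by $\eps\Delta$ with $\eps$ complex. For purely algebraic reasons, any two orbits agree modulo $\eps^k$ after $k$ steps. If they stay bounded on a disk of radius greater than one, they must therefore be exponentially close at $\eps=1$. The gain of one order per step was observed, for the orbit of $I$, in \cite[Appendix~C]{KKSZ}, where it serves to compare IPT with the Rayleigh--Schr\"odinger series. The principle that strict invariance forces convergence for holomorphic maps is that of the Earle--Hamilton theorem \cite{EH,Harris}, and we claim no novelty for it. We prove the version we need in a few lines. Our contribution is the resulting short proof, together with optimal constants that we have not seen elsewhere.

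We fix notation in section~\ref{definitions} and recall the iteration in section~\ref{fixed-points}. The proof is in section~\ref{sufficient}. We then sharpen the constant (section~\ref{optimal}), check on a two-dimensional example that no further improvement is possible (section~\ref{example}), and compare with the earlier proofs (section~\ref{contrast}). A brief discussion closes the paper.

\section{Definitions and notations}\label{definitions}

Matrices are complex and of size $n\times n$, with $n\geq2$. We write $|\mathbf v|$ for the Euclidean length of a vector, $\mathbf e_i$ for the standard basis vectors, and $\|\cdot\|$ for the spectral norm. The ball $B_r(I)=\{Z:\|Z-I\|\leq r\}$ is closed. The diagonal part of $X$ is $\cD(X)$. Since no entry of $X$ exceeds $\|X\|$ in modulus, $\|\cD(X)\|\leq\|X\|$.

The entrywise product $\circ$ obeys the classical inequality \cite[Chapter~5]{HJ}
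\begin{equation}\label{hadamard}
\|A\circ X\|\leq\|A\|\max_i|X\mathbf e_i|\leq\|A\|\|X\|.
\end{equation}
Indeed, the rows of $A$ have length at most $\|A\|$, so the Cauchy--Schwarz inequality gives
\[
|(A\circ X)\mathbf v|^2=\sum_j\Big|\sum_iA_{ji}X_{ji}v_i\Big|^2\leq\|A\|^2\sum_i|X\mathbf e_i|^2|v_i|^2 .
\]

The $k$-th iterate of a map $F$ is denoted $F^k$. A fixed point $Z^*$ is \emph{asymptotically stable} if orbits that start close enough to it stay within any prescribed distance and converge to it. For continuous $F$ it suffices that $F^k\to Z^*$ uniformly on a neighborhood of $Z^*$: uniform convergence controls all but finitely many iterates, and continuity controls the others.

\section{Eigenvectors as fixed points}\label{fixed-points}

Throughout, $M=D+\Delta$, where $D=\diag(d_1,\dots,d_n)$ has pairwise distinct entries and $\Delta$ is arbitrary. Put $G_{ji}=(d_j-d_i)^{-1}$ for $j\neq i$, $G_{ii}=0$, and
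\[
\gamma=\|G\|\|\Delta\| .
\]
IPT consists in iterating, from $Z=I$, the map
\begin{equation}\label{map}
F(Z)=I+G\circ\big(Z\,\cD(\Delta Z)-\Delta Z\big).
\end{equation}
The equation $Z=F(Z)$ says that $Z_{ii}=1$ and $(d_j-d_i)Z_{ji}=Z_{ji}(\Delta Z)_{ii}-(\Delta Z)_{ji}$ for all $i,j$. Thus the fixed points are the matrices with unit diagonal such that
\begin{equation}\label{eigen}
MZ=Z\big(D+\cD(\Delta Z)\big),
\end{equation}
and a fixed point of full rank diagonalizes $M$. Replacing $\Delta$ by $\eps\Delta$, with $\eps\in\mathbb C$, turns $F$ into
\[
F_\eps(Z)=I+\eps\,(F(Z)-I).
\]

\section{Convergence and divergence}\label{convergence}

\subsection{A sufficient condition for convergence}\label{sufficient}

We first show that boundedness implies convergence. The only property of $F$ used here is that it is a polynomial map.

\begin{lemma}\label{bounded}
Let $K$ be a nonempty compact set of matrices and let $R>1$. If $F_\eps(K)\subset K$ whenever $|\eps|\leq R$, then $F$ has exactly one fixed point $Z^*$ in $K$, and
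\begin{equation}\label{rate}
\|F^k(Z)-Z^*\|\leq R^{-k}\diam K\qquad\text{for all }Z\in K,\ k\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
If two matrix polynomials in $\eps$ agree modulo $\eps^k$, so do their images under $F$, and hence their images under $F_\eps$ agree modulo $\eps^{k+1}$. By induction, for any $Z,W\in K$,
\[
Q(\eps)=\eps^{-k}\big(F_\eps^k(Z)-F_\eps^k(W)\big)
\]
is a polynomial. Its norm is at most $R^{-k}\diam K$ on the circle $|\eps|=R$. By the maximum principle, applied to $\mathbf u^*Q(\eps)\mathbf v$ for unit vectors $\mathbf u,\mathbf v$, the same bound holds at $\eps=1$.

The nested compact sets $F^k(K)$ therefore have diameter at most $R^{-k}\diam K$. Their intersection is a single point $Z^*$, which satisfies \eqref{rate}. This intersection is mapped into itself by $F$ and contains every fixed point in $K$, so $Z^*$ is the unique one.
\end{proof}

The next statement comprises Theorems~4.1 and~4.2 of \cite{KKSZ}.

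\begin{theorem}\label{main}
If $\gamma<3-2\sqrt2$, then $F$ has exactly one fixed point $Z^*$ in $B_{\sqrt2}(I)$. It is asymptotically stable and has full rank. Every orbit that starts in this ball, in particular that of $I$, converges to $Z^*$ geometrically.
\end{theorem}

\begin{proof}
Since $G$ has zero diagonal, $F(Z)-I=G\circ\big((Z-I)\,\cD(\Delta Z)-\Delta Z\big)$. For $Z\in B_{\sqrt2}(I)$, inequality \eqref{hadamard} thus gives
\begin{equation}\label{estimate}
\|F(Z)-I\|\leq\gamma\,(\|Z-I\|+1)\,\|Z\|\leq\gamma\,(1+\sqrt2)^2=\frac{\gamma}{3-2\sqrt2}<1 .
\end{equation}
Hence Lemma~\ref{bounded} applies with $K=B_{\sqrt2}(I)$ and $R=\sqrt2$. At $Z=Z^*$, estimate \eqref{estimate} reads $\|Z^*-I\|<1$. So $Z^*$ is invertible. It is also interior to $K$, on which the convergence is uniform, so it is asymptotically stable.
\end{proof}

We also recover \cite[Corollary~4.3]{KKSZ}. Since similar matrices have the same eigenvalues, it amounts to the following.

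\begin{corollary}
If $\gamma<3-2\sqrt2$, then all eigenvalues of $M$ are simple.
\end{corollary}

\begin{proof}
By \eqref{eigen} the eigenvalues are $\lambda_i=d_i+(\Delta Z^*)_{ii}$, so $|\lambda_i-d_i|\leq2\|\Delta\|$. On the other hand, $|d_i-d_j|\geq1/\|G\|>4\|\Delta\|$ for $i\neq j$.
\end{proof}

This completes the proof of the convergence guarantee of \cite{KKSZ}. The next two subsections go beyond it.

\subsection{The optimal constant}\label{optimal}

Because only one estimate enters the proof, any improvement of it improves the theorem. To get the best one, we note that for $Z$ with unit diagonal the entries of $Z\,\cD(\Delta Z)-\Delta Z$ are $2\times2$ minors.

\begin{theorem}\label{sharp}
Let $r\geq1$. If
\begin{equation}\label{threshold}
\gamma<\frac{r}{1+r^2},
\end{equation}
then $F$ has exactly one fixed point $Z^*$ in $B_r(I)$. It is asymptotically stable and has full rank, and
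\[
\|Z^*-I\|\leq2\gamma<1,\qquad\|F^k(I)-Z^*\|\leq2\,(2\gamma)^k\quad\text{for }k\geq1 .
\]
\end{theorem}

\begin{proof}
We may assume $\gamma>0$, since otherwise $F$ is constant. Let $K_r$ be the set of matrices in $B_r(I)$ with unit diagonal. Let $\mathbf z$ be the $i$-th column of some $Z\in K_r$, and put $\mathbf w=\Delta\mathbf z$. Then $z_i=1$ and $|\mathbf z|^2=1+|\mathbf z-\mathbf e_i|^2\leq1+r^2$. The $i$-th column of $Z\,\cD(\Delta Z)-\Delta Z$ has entries $z_jw_i-z_iw_j$. By Lagrange's identity,
\[
\sum_j|z_jw_i-z_iw_j|^2\leq\sum_{j<l}|z_jw_l-z_lw_j|^2=|\mathbf z|^2|\mathbf w|^2-|\mathbf z^*\mathbf w|^2\leq\|\Delta\|^2(1+r^2)^2 .
\]
The first inequality in \eqref{hadamard} now yields
\begin{equation}\label{fine}
\|F(Z)-I\|\leq\gamma\,(1+r^2)\qquad\text{for }Z\in K_r .
\end{equation}
All values of $F_\eps$ have unit diagonal, so Lemma~\ref{bounded} applies to $K_r$ with $R=r/(\gamma(1+r^2))$. For the same reason, every fixed point in $B_r(I)$ lies in $K_r$. There is thus exactly one, namely $Z^*=\lim_kF^k(I)$.

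Condition \eqref{threshold} implies $\gamma<1/2$, so the above also holds with $r=1$, and with the same limit $Z^*$. In that case \eqref{fine} and \eqref{rate} give the two stated bounds. The first shows that $Z^*$ is invertible and, by continuity, that $F$ maps a neighborhood of $Z^*$ in $\mathbb C^{n\times n}$ into $K_1$. The iterates converge uniformly on that neighborhood, which proves asymptotic stability.
\end{proof}

Taking $r=\sqrt2$, we see that Theorems~4.1 and~4.2 of \cite{KKSZ} remain true with $\sqrt2/3\approx0.47$ in place of $3-2\sqrt2\approx0.17$. Taking $r=1$, we see that IPT converges to a complete set of eigenvectors whenever $\gamma<1/2$.

\subsection{An extremal $2\times2$ example}\label{example}

The following is a real form of the example of \cite[section~4.3]{KKSZ} with imaginary parameter. For $t>0$ and real $x$, let
\[
D=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
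\Delta=\begin{pmatrix}0&t\\-t&0\end{pmatrix},\qquad
Z(x)=\begin{pmatrix}1&x\\x&1\end{pmatrix}.
\]
Then $\gamma=t$, $\|Z(x)-I\|=|x|$, and \eqref{map} gives $F(Z(x))=Z\big(t(1+x^2)\big)$. In particular, \eqref{fine} is attained.

For $t=r/(1+r^2)$, both $Z(r)$ and $Z(1/r)$ are fixed points in $B_r(I)$. If $r>1$ they are distinct, and if $r=1$ they merge into a singular matrix. So the constant in \eqref{threshold} cannot be increased for any $r\geq1$. For $t>1/2$ the orbit $Z(x_k)$ of $I$ diverges, because $x_1=t$ and $x_{k+1}=t(1+x_k^2)\geq2t\,x_k$.

\subsection{Contrast with contraction arguments}\label{contrast}

To compare with \cite{BKU}, take there $A=D$, $B=-\Delta$, $J=\cD$ and $\Gamma X=G\circ X$. The map iterated in that work becomes $\Phi(X)=(Z-I)\,\cD(\Delta Z)-\Delta Z$ with $Z=I+\Gamma X$, so that $F(I+\Gamma X)=I+\Gamma\Phi(X)$. Uniqueness is stated there in a ball of matrices $X$ whose image lies in $B_{4\gamma}(I)$, a smaller set than $B_{\sqrt2}(I)$. The ingredients of the three proofs are as follows.

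\begin{center}
\small
\begin{tabular}{llll}
\hline
 & Estimates on the map & Convergence from & Full rank from\\
\hline
\cite{KKSZ} & invariance, Lipschitz & Banach's theorem & eigenspaces, Jordan forms,\\
 & & & smooth eigenvectors, homotopy\\
\cite{BKU} & invariance, Lipschitz & Banach's theorem & $\|Z^*-I\|<1$\\
Theorem~\ref{main} & invariance & maximum principle & $\|Z^*-I\|<1$\\
\hline
\end{tabular}
\end{center}

The convergence part of both earlier proofs is already short. What we remove from it is the expansion and estimation of $F(Z)-F(W)$, and with it the second constraint on the radius. The largest saving relative to \cite{KKSZ} is that the rank argument and its appendix are no longer needed. The rate does not suffer. For $\gamma>0$, estimate \eqref{estimate} allows $R^{-1}=(3+2\sqrt2)\gamma/\sqrt2$ in \eqref{rate}, whereas the contraction constant obtained in \cite{KKSZ} on the same ball is $(3+2\sqrt2)\gamma$.

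\section{Discussion}

Under the hypothesis of \cite{KKSZ}, convergence, uniqueness, stability and completeness of the eigenvectors all follow from one bound on $\|F(Z)-I\|$. The sharp form of that bound shows that $1/2$ is the exact threshold below which $\|G\|\|\Delta\|$ alone guarantees convergence of IPT. This parallels the classical fact that the Rayleigh--Schr\"odinger series for a simple eigenvalue of a normal matrix converges when the norm of the perturbation is less than half the gap \cite[Chapter~II, \S3]{Kato}.

The threshold is a worst case over all complex perturbations, and our extremal example is not Hermitian. The real symmetric example of \cite{KKSZ} has a stable fixed point for all $\gamma<\sqrt3/2$. Our argument cannot detect this, since it treats all phases of $\eps$ alike. We leave open the optimal constant for real $D$ and Hermitian $\Delta$.

\end{document}
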